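# A COMPLETE LIFTING THEOREM FOR THE EDGE-WEIGHTED CLIQUE POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $CP_b^n$ be the polytope spanned by the node and edge incidence vectors of the cliques of $K_n$ with at most $b$ nodes, where $n,b\ge 2$. Hunting, Faigle and Kern showed that a facet of $CP_b^n$ remains a facet when nodes with zero coefficients are added, provided that it is "$b$-strong". We determine all facets for which this lifting fails. There are at most $2n+1$ of them, and exactly $2n+1$ if $3\le b\le n-2$. Each is the product of the cardinality constraint with a linear inequality.

The result follows from an exact formula for the codimension of a lifted face. The formula holds in every degree and for every integer knapsack constraint, as long as the new items have weight one. With at least $a+2$ new nodes, the same facets of $CP_b^n$ survive an additional lower bound $a\le b$ on the clique size. In contrast, for one new item of any fixed integer weight at least two, it is NP-hard to decide whether a given facet of $CP_b^n$ lifts.

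*2020 Mathematics Subject Classification.* 90C27, 90C57, 52B12.

*Key words and phrases.* clique polytope, Boolean quadric polytope, quadratic knapsack polytope, facet, canonical extension, zero-lifting.

## 1. Introduction

Let weights be given on the nodes and edges of the complete graph $K_n=(V,E)$. The edge-weighted clique problem asks for a set of at most $b$ nodes that induces a subgraph of maximum total weight. Cutting-plane methods for this problem rely on facets of the associated *$b$-clique polytope* $CP_b^n$.

A facet is most easily established on the nodes that occur in its inequality. One then needs to know whether its *canonical extension*, in which all additional nodes and edges receive coefficient zero, defines a facet of $CP_b^N$ for $N>n$. Without the cardinality constraint, the answer is always yes (Padberg [1989]). Related zero-lifting theorems hold for the cut polytope (see Deza and Laurent [1997]) and for Bell polytopes (Pironio [2005]). Del Pia and Khajavirad [2017] treat unconstrained multilinear polytopes, and Deza *et al.* [1993] lift facets of the cut cone to equicut polytopes of sufficiently large odd order.

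With the cardinality constraint, the answer can be no. Hunting *et al.* [1998] proved a Lifting Theorem that gives a sufficient condition: the tight cliques with at most $b-1$ nodes should affinely span $\mathbb R^n$. They call such a facet *$b$-strong*. The condition has to be verified separately for each inequality. Many classes of facets are known (see Johnson *et al.* [1993], Park *et al.* [1996], Mehrotra [1997], Macambira and de Souza [2000], Sørensen [2004] and Djeumou Fomeni [2015]). Lifting has also been studied for the quadratic knapsack polytope (Rader [1997], Faye and Boyer [2003]). To our knowledge, however, the facets of $CP_b^n$ that fail to lift have not been determined.

In the present paper, we determine them for all $n,b\ge2$. Write $s=b-\sum_{i\in V}x_i$. We show that *every* facet of $CP_b^n$ lifts to every $CP_b^N$, unless it is the linearization of one of the $2n+1$ inequalities

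$$s\,x_i\ge0,\qquad s\,(1-x_i)\ge0,\qquad s\,(s-1)\ge0 .$$

These inequalities never lift. So the hypothesis of the Lifting Theorem can be replaced by a comparison with an explicit list.

The idea is as follows. If the tight cliques with fewer than $b$ nodes satisfy a linear equation $g=0$, then all tight cliques satisfy the quadratic equation $sg=0$. A facet has only one equation, so it must be this product. The argument is inspired by Lemma 3.1 of Hunting *et al.* [1998], where a linear equation is squared. The products themselves come from the Reformulation-Linearization Technique of Sherali and Adams [1990].

Section 2 fixes the notation and recalls earlier results. In Section 3, we compute the codimension of the canonical extension of an arbitrary face. We do this in every degree and for integer knapsack constraints with new items of weight one, and we deduce the classification. Section 4 allows a lower bound $a$ on the clique size, given at least $a+2$ new nodes. This includes cliques with exactly $b$ nodes. In Section 5, we decide which of the exceptional inequalities define facets. Section 6 shows that the restriction to weight one is essential: for a new item of any fixed larger integer weight, the lifting question is NP-hard.

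## 2. The $b$-clique polytope

Let $V=\{1,\dots,n\}$. We identify a subset of $V$ with its node incidence vector. We write $x(S)=\sum_{i\in S}x_i$, and $y(S)$ for the sum of the variables $y_e$ over the edges inside $S$. Put

$$B_b^n=\{x\in\{0,1\}^n\mid x(V)\le b\}$$

and

$$CP_b^n=\operatorname{conv}\{(x,y)\mid x\in B_b^n,\ y_{\{i,j\}}=x_ix_j\text{ for all }\{i,j\}\in E\}.$$

When speaking of $CP_b^n$, we always assume $n,b\ge2$. The polytope then has full dimension $n(n+1)/2$. It is a simplex for $b=2$, and it is the Boolean quadric polytope $QP^n$ for $b\ge n$.

Substituting $x_ix_j$ for $y_{\{i,j\}}$, we write a linear inequality in $(x,y)$ as $f(x)\ge0$, where $f$ has degree at most two. The feasible points $x$ with $f(x)=0$ are its *roots*. The canonical extension is the same polynomial, regarded as a function of more variables.

A facet-defining inequality is *$b$-strong* if its roots of size at most $b-1$ affinely span $\mathbb R^n$. The Lifting Theorem of Hunting *et al.* [1998] (Theorem 3.1 and Corollary 3.1 there) gives the following.

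**Proposition 2.1.** *The canonical extension of a $b$-strong facet-defining inequality for $CP_b^n$ defines a facet of $CP_b^N$ for all $N>n$.* ◇

With $s=b-x(V)$, the inequalities $sx_i\ge0$, $s(1-x_i)\ge0$ and $s(s-1)\ge0$ read

$$\sum_{e\ni i}y_e-(b-1)x_i\le0\qquad(i\in V),\tag{1}$$

$$(b-1)x_i+x(V)-\sum_{e\ni i}y_e\le b\qquad(i\in V),\tag{2}$$

$$(b-1)\,x(V)-y(V)\le b(b-1)/2 .\tag{3}$$

We call these inequalities and their positive multiples *exceptional*. All of them appear in Hunting *et al.* [1998]. The inequalities (1) are the star inequalities, and (3) is a clique inequality.

In Section 6, we need Padberg's cut inequalities (see Park *et al.* [1996] or Hunting *et al.* [1998], Proposition 2.2). We state them in factored form.

**Proposition 2.2.** *Let $S,T\subseteq V$ be disjoint with $|S|,|T|\ge2$, and let $b\ge4$. Then*

$$\bigl(x(T)-x(S)\bigr)\bigl(x(T)-x(S)-1\bigr)\ge0$$

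*defines a facet of $CP_b^n$.* ◇

### 2.1. Relationship with nonnegative polynomials

For a finite set $X\subseteq\mathbb R^n$, let $R_k(X)$ be the space of functions on $X$ given by polynomials of degree at most $k$. It is the zero space if $k<0$ or $X=\emptyset$. For any set $Z$, put

$$I_k(Z,X)=\{g\in R_k(X)\mid g=0\text{ on }Z\cap X\}.$$

For $k\ge0$ and $X\ne\emptyset$, associate with each $x\in X$ the vector of all its monomials of degrees $1,\dots,k$. Let $P_k(X)$ be the convex hull of these vectors. For $(0,1)$-vectors, we keep only the square-free monomials. Thus $P_0(X)$ is a point, $P_1(X)=\operatorname{conv}X$, and $P_2(B_b^n)=CP_b^n$.

The affine functions on $P_k(X)$ correspond to the members of $R_k(X)$, and the valid inequalities to its nonnegative members. Let $f\ge0$ be valid, with set of roots $Z\subseteq X$, and let $F$ be the face it defines. With the convention $\dim\emptyset=-1$, we have $\dim R_k(X)=\dim P_k(X)+1$ and $\dim R_k(Z)=\dim F+1$. Restriction from $X$ to $Z$ is surjective with kernel $I_k(Z,X)$, so

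$$\operatorname{codim}F=\dim I_k(Z,X).\tag{4}$$

In particular, $f\ge0$ is facet-defining if and only if $f\ne0$ and $I_k(Z,X)=\mathbb Rf$. Full dimension is not required.

### 2.2. Relationship with the quadratic knapsack polytope

For positive integers $w_1,\dots,w_n$ and $b$, let $X=\{x\in\{0,1\}^n\mid wx\le b\}$. Then $P_1(X)$ is the knapsack polytope $KP_b^n(w)$, and $P_2(X)$ is the quadratic knapsack polytope $QKP_b^n(w)$. Unit weights give $CP_b^n$. The only property of the constraint that we shall use is that its slack $b-wx$ is affine and takes nonnegative integer values on $X$.

## 3. Lifting facets of the $b$-clique polytope

Let $X\subseteq\mathbb R^n$ be finite, and let $s$ be an affine function with nonnegative integer values on $X$. We call $s$ the *slack*. We add $m\ge1$ binary variables $z_1,\dots,z_m$, each of which uses one unit of slack. With $|z|=z_1+\dots+z_m$, the new feasible set is

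$$Y=\{(x,z)\in X\times\{0,1\}^m\mid |z|\le s(x)\}.$$

If $X=B_b^n$ and $s=b-x(V)$, then $Y=B_b^{n+m}$.

For $Z\subseteq X$ and $j\ge0$, put

$$\overline Z=Z\times\{0,1\}^m,\qquad X_j=\{x\in X\mid s(x)\ge j\},\qquad [s]_j=s(s-1)\cdots(s-j+1),$$

with $[s]_0=1$. The polynomial $[s]_j$ is positive on $X_j$ and zero on $X\setminus X_j$.

**Lemma 3.1.** *For every $Z\subseteq X$ and every integer $k$,*

$$\dim I_k(\overline Z,Y)=\sum_{j\ge0}\binom mj\dim I_{k-j}(Z,X_j).$$

*Proof.* For $D\subseteq\{1,\dots,m\}$, write $z^D=\prod_{l\in D}z_l$. If $(x,z)\in Y$ and $z^D\ne0$, then $x\in X_{|D|}$. Hence

$$(g_D)_D\ \longmapsto\ q=\sum_D z^Dg_D(x)$$

is a well-defined linear map from $\bigoplus_D R_{k-|D|}(X_{|D|})$ onto $R_k(Y)$.

Fix $x\in X$. We claim that $q(x,z)=0$ for all $z$ with $|z|\le s(x)$ if and only if $g_D(x)=0$ for all $D$ with $|D|\le s(x)$. Indeed, the value of $q(x,\cdot)$ at the incidence vector of $D$ is $\sum_{D'\subseteq D}g_{D'}(x)$, so the claim follows by induction on $|D|$.

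Applied to all $x\in X$, the claim shows that the map is injective. Applied to all $x\in Z$, it shows that the preimage of $I_k(\overline Z,Y)$ is $\bigoplus_D I_{k-|D|}(Z,X_{|D|})$. □

Now fix a degree $d\ge1$, and consider the subspaces

$$M_j=[s]_j\cdot R_{d-j}(X)\subseteq R_d(X).$$

They satisfy $R_d(X)=M_0\supseteq M_1\supseteq\cdots$, and $M_j=\{0\}$ for $j>d$. The next lemma places all the spaces on the right-hand side of Lemma 3.1 inside the space of equations of the original face.

**Lemma 3.2.** *For every $Z\subseteq X$ and $j\ge0$, multiplication by $[s]_j$ is an isomorphism from $I_{d-j}(Z,X_j)$ onto $M_j\cap I_d(Z,X)$.*

*Proof.* Represent $g\in I_{d-j}(Z,X_j)$ by a polynomial of degree at most $d-j$. The product $[s]_jg$ is zero on $X\setminus X_j$. As a function on $X$, it is therefore independent of the representative. It belongs to $M_j$ and vanishes on all of $Z$.

The map is injective because $[s]_j$ has no zero on $X_j$. For the same reason, if a product $[s]_jg\in M_j$ vanishes on $Z$, then $g$ vanishes on $Z\cap X_j$. So the map is surjective. □

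The *order* of a nonzero $f\in R_d(X)$ is the largest $r$ with $f\in M_r$. Thus $0\le r\le d$.

**Theorem 3.1** (Lifting Theorem). *Let $f\ge0$ be valid for $P_d(X)$, with set of roots $Z$, and put $\kappa_j=\dim(M_j\cap I_d(Z,X))$.*

(i) *The canonical extension defines a face of $P_d(Y)$ of codimension $\sum_{j=0}^d\binom mj\kappa_j$. This equals the codimension of the original face if and only if $\kappa_1=0$.*

(ii) *If $f\ge0$ defines a facet and $f$ has order $r$, this codimension is $\sum_{j=0}^r\binom mj$.*

(iii) *If $f\ge0$ defines a facet, its canonical extension fails to define a facet if and only if $f=sg$ on $X$, where $g\ge0$ is facet-defining for $P_{d-1}(X_1)$.*

*Proof.* The roots of the canonical extension are the points of $\overline Z\cap Y$. So the formula in (i) follows from (4) and the two lemmas. The original codimension is $\kappa_0$, and $\kappa_1\ge\kappa_2\ge\cdots$. This proves (i).

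For a facet, we have $I_d(Z,X)=\mathbb Rf$. Hence $\kappa_j=1$ for $j\le r$ and $\kappa_j=0$ for $j>r$, which gives (ii).

By (ii), the extension fails to define a facet exactly when $r\ge1$, that is, when $f=sg$ for some $g$ of degree at most $d-1$. In that case $g$ is nonnegative on $X_1$, and its roots there form the set $Z\cap X_1$. Lemma 3.2 gives $\dim I_{d-1}(Z,X_1)=\kappa_1=1$. So $g\ge0$ defines a facet of $P_{d-1}(X_1)$. □

For the $b$-clique polytope, the possible factors $g$ can be listed.

**Theorem 3.2.** *Let $N>n\ge2$ and $b\ge2$. For a facet-defining inequality of $CP_b^n$, the following are equivalent:*

(i) *Its canonical extension defines a facet of $CP_b^N$.*

(ii) *It is $b$-strong.*

(iii) *It is not a positive multiple of one of the $2n+1$ inequalities* (1)–(3).

*Proof.* Take $X=B_b^n$, $s=b-x(V)$ and $d=2$. Then $X_1=B_{b-1}^n$ affinely spans $\mathbb R^n$, so (ii) says that $I_1(Z,X_1)=\{0\}$. By Lemma 3.2, this means $\kappa_1=0$. By Theorem 3.1, this is equivalent to (i).

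We have

$$P_1(X_1)=\{x\in[0,1]^n\mid x(V)\le b-1\},$$

since the constraint matrix is totally unimodular. This polytope is full-dimensional, so each of its facet-defining functions is a positive multiple of some $x_i$, of some $1-x_i$, or of $s-1$. By Theorem 3.1(iii), a facet that does not lift is therefore exceptional. Conversely, an exceptional facet has order at least one, and does not lift by Theorem 3.1(ii). □

**Remark 3.1.** The inequalities (1) and (2) have order one, and (3) has order two. When they define facets of $CP_b^n$, their extensions to $CP_b^{n+m}$ thus have codimensions $1+m$, $1+m$ and $1+m+\binom m2$, respectively.

**Corollary 3.1.** *Let $S$ be a proper subset of $V$ with $|S|\ge2$. An inequality involving only nodes and edges inside $S$ defines a facet of $CP_b^n$ if and only if it defines a facet of the $b$-clique polytope on $S$ and is not exceptional for that polytope.*

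*Proof.* The inequality is valid for one of the two polytopes exactly when it is valid for the other. If it defines a facet of $CP_b^n$, then it is nonzero, and Theorem 3.1(i) gives $1\le\kappa_0\le1$. So it defines a facet on $S$. Now apply Theorem 3.2. □

**Corollary 3.2.** *Let $w_1,\dots,w_n$, $b$ and $m$ be positive integers, and let $f\ge0$ define a facet of $QKP_b^n(w)$. Its canonical extension fails to define a facet of $QKP_b^{n+m}(w,1,\dots,1)$ if and only if $f=(b-wx)g$ on the feasible set, where $g\ge0$ defines a facet of $P_1(\{x\in\{0,1\}^n\mid wx\le b-1\})$. For rational $f$, this can be tested in polynomial time.*

*Proof.* The first assertion is Theorem 3.1(iii). For the test, we must decide whether $f\in M_1$. The feasible sets are closed under taking subsets. By induction on $|T|$, two multilinear polynomials therefore agree on them exactly when their coefficients of $\prod_{i\in T}x_i$ agree for all feasible $T$. So $f=(b-wx)g$ is a system of $O(n^2)$ linear equations in the $n+1$ coefficients of $g$. □

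## 4. Lower bounds on the clique size

For integers $0\le a\le b$, let $CP_{a,b}^N$ be the convex hull of the incidence vectors of the cliques of $K_N$ with at least $a$ and at most $b$ nodes. The lower bound removes the small cliques on which the proof of Lemma 3.1 depends. We show that the conclusion of the Lifting Theorem for facets survives if there are enough new nodes.

We keep the notation of Section 3 and assume $s\le b$ on $X$. Put

$$t=b-a,\qquad u=s(x)-|z|,\qquad Y^{(t)}=\{(x,z)\in Y\mid u\le t\}.$$

For $X=B_b^n$ and $s=b-x(V)$, we have $P_2(Y^{(t)})=CP_{a,b}^{n+m}$.

Let $U$ be the linear operator on multilinear polynomials in $z$ given by $Uz^D=\sum_{l\notin D}z^{D\cup\{l\}}$. We use the classical fact that $U$ has a symmetric Jordan basis. Srinivasan [2011], Theorem 1.1, constructs one with integer coefficients and gives the earlier references.

**Proposition 4.1.** *There is a set $\mathcal H$ of homogeneous multilinear polynomials $h(z)$, of degrees $j(h)\le m/2$, such that $U^{m-2j(h)+1}h=0$ and the polynomials*

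$$U^ih\qquad(h\in\mathcal H,\ 0\le i\le m-2j(h))$$

*form a basis of the space of multilinear polynomials in $z_1,\dots,z_m$.* ◇

We write $j$ for $j(h)$. On $\{0,1\}^m$, we have $Uz^D=(|z|-|D|)z^D$, and hence $U^ih=[\,|z|-j\,]_i\,h$. This has two standard consequences (*cf.* Filmus and Mossel [2019]).

(H1) On $\{0,1\}^m$, a polynomial of degree at most $k$ can be written as $\sum_h h(z)p_h(|z|)$ with $\deg p_h\le\min\{k-j,\,m-2j\}$.

(H2) On the layer $|z|=k$, the polynomials $h$ with $j\le k\le m-j$ are linearly independent, and all other members of $\mathcal H$ vanish.

Statement (H1) is the expansion in the basis, as $U^ih$ is homogeneous of degree $j+i$. For (H2), note that the values of a homogeneous multilinear polynomial of degree $k$ on the layer are its coefficients. Moreover, $U^{k-j}h=(k-j)!\,h$ on the layer. This gives the independence. If $k<j$, then $h$ clearly vanishes on the layer. If $k>m-j$, it vanishes because $[k-j]_{m-2j+1}\ne0$ and $U^{m-2j+1}h=0$.

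**Lemma 4.1.** *Assume $m\ge a+d$, and let $Z\subseteq X$. Let $q$ be a polynomial of degree at most $d$ that vanishes on $\overline Z\cap Y^{(t)}$. Then*

$$q=q'+[u]_{t+1}\,q''\quad\text{on }Y$$

*for some $q'\in I_d(\overline Z,Y)$ and $q''\in R_{d-t-1}(Y)$.*

*Proof.* Apply (H1) to the coefficient of each monomial in $x$, and substitute $|z|=s(x)-u$. We obtain

$$q=\sum_{h:\,j\le d}h(z)\,p_h(x,u),\qquad p_h(x,u)=\sum_{i\ge0}[u]_i\,g_{h,i}(x).$$

Here $\deg g_{h,i}\le d-j-i$, and the degree of $p_h$ in $u$ is at most $e=\min\{d-j,\,m-2j\}$.

Fix $h$ and $x\in Z$, and put $\tau=\min\{t,\,s(x)-j\}$. We claim that

$$p_h(x,u)=0\quad\text{for all integers }u\text{ with }0\le u\le\tau.\tag{5}$$

By (H2), applied to the layer $|z|=s(x)-u$, this holds for those $u$ that also satisfy $u\ge s(x)-m+j$. If $s(x)-m+j\le0$, we are done. Otherwise, the number of zeros of $p_h(x,\cdot)$ found in this way is

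$$1+\min\{t-s(x)+m-j,\ m-2j\}\ \ge\ 1+e,$$

because $t-s(x)+m\ge m-a\ge d$. Then $p_h(x,\cdot)$ is the zero polynomial, and (5) holds again.

Evaluating (5) successively at $u=0,1,\dots,\tau$ gives $g_{h,i}(x)=0$ for $0\le i\le\tau$. Now put

$$q'=\sum_{h:\,j\le d}\ \sum_{i\le t}h(z)\,[u]_i\,g_{h,i}(x).$$

Consider a term of this sum at a point $(x,z)\in\overline Z\cap Y$. If $h(z)[u]_i\ne0$, then $|z|\ge j$ and $u\ge i$. Hence $i\le s(x)-j$, and so $g_{h,i}(x)=0$. Thus $q'\in I_d(\overline Z,Y)$. Each term with $i>t$ is the product of $[u]_{t+1}$ with a polynomial of degree at most $d-t-1$. □

**Theorem 4.1.** *Assume $s\le b$ on $X$, $0\le a\le b$ and $m\ge a+d$. Let $f\ge0$ be valid for $P_d(X)$, and define $\kappa_j$ as in Theorem 3.1. Then the canonical extension defines a face of $P_d(Y^{(t)})$ of codimension*

$$\sum_{j=0}^d\binom mj(\kappa_j-\kappa_{j+t+1}).\tag{6}$$

*If $f\ge0$ defines a facet of $P_d(X)$, then its extension defines a facet of $P_d(Y^{(t)})$ if and only if $f$ has order zero.*

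*Proof.* Let $Z$ be the set of roots of $f$, and consider the restriction map

$$I_d(\overline Z,Y)\longrightarrow I_d(\overline Z,Y^{(t)}).$$

Since $[u]_{t+1}$ vanishes on $Y^{(t)}$, Lemma 4.1 shows that this map is surjective. The same lemma, with $X$ in place of $Z$, shows that its kernel is

$$\bigl([u]_{t+1}R_{d-t-1}(Y)\bigr)\cap I_d(\overline Z,Y).$$

Apply Lemma 3.2 to the set $Y$ with slack $u$. It shows that the kernel is isomorphic to $I_{d-t-1}(\overline Z,Y')$, where $Y'=\{(x,z)\in Y\mid u\ge t+1\}$.

The set $Y'$ arises from $X_{t+1}$ with slack $s-t-1$ just as $Y$ arises from $X$ with slack $s$. By Lemmas 3.1 and 3.2, the kernel therefore has dimension

$$\sum_j\binom mj\dim I_{d-t-1-j}(Z,X_{t+1+j})=\sum_j\binom mj\kappa_{j+t+1}.$$

Subtracting this from the value in Theorem 3.1(i) yields (6).

For a facet of order $r$, the value of (6) is $\sum_{j=\max\{0,r-t\}}^r\binom mj$. It equals one if $r=0$. Suppose $r\ge1$. Then $s$ is not identically zero on $X$, so $b\ge1$. If $t\ge1$, the sum has at least two positive terms. If $t=0$, then $m\ge b+d>r$, and the sum is $\binom mr\ge2$. □

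Together with Theorems 3.1 and 3.2, this gives the following.

**Corollary 4.1.** *Let $n,b\ge2$, $0\le a\le b$ and $N\ge n+a+2$. The canonical extension of a facet-defining inequality for $CP_b^n$ defines a facet of $CP_{a,b}^N$ if and only if the inequality is not exceptional.* □

**Remark 4.1.** The bound $n+a+2$ cannot be lowered in general. Take $a=b=3$ and $n=10$. Divide $V$ into five pairs, arranged in a cycle, and let $G$ join all nodes of consecutive pairs. Consider

$$f=x(V)-2\sum_{e\in E(G)}y_e+\sum_{e\in E\setminus E(G)}y_e .$$

Its value is $1$ on a node, $0$ on an edge of $G$, $3$ on any other pair, and $6-3k$ on a triple containing $k$ edges of $G$. Since $G$ has no triangle, $f\ge0$ is valid for $CP_3^{10}$. The roots are the empty set, the edges of $G$, and the node sets of its paths with two edges.

Let $\sum\lambda_ix_i+\sum\mu_ey_e$ vanish on the roots. Then $\mu_{\{i,j\}}=-\lambda_i-\lambda_j$ on $E(G)$, and $\mu_{\{i,k\}}=\lambda_j$ whenever $j$ is a common neighbour of $i$ and $k$. Taking for $\{i,k\}$ one of the five pairs, we see that $\lambda$ is constant on the union of the two neighbouring pairs. As the cycle is odd, $\lambda$ is constant on $V$. Any two nonadjacent nodes have a common neighbour, so the function is a multiple of $f$. Thus $f\ge0$ defines a facet. It is not exceptional, since it does not vanish on all triples.

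Now add four nodes. All roots in $CP_{3,3}^{14}$ have $|z|\in\{0,1,3\}$, so $(z_1-z_2)(z_3-z_4)$ vanishes on them. This function takes both signs on the cliques of size three, and hence is not a multiple of $f$. So the extension does not define a facet of $CP_{3,3}^{14}$.

## 5. The exceptional facets

It remains to decide which of the products in Theorem 3.1(iii) define facets. For a cardinality constraint with $n\ge b+d$, all of them do. Throughout this section, $s=b-x(V)$.

**Proposition 5.1.** *Let $b,d\ge1$ and $N>n\ge b+d$. Then $g\mapsto sg$ induces a bijection from the facets of $P_{d-1}(B_{b-1}^n)$ to those facets of $P_d(B_b^n)$ whose canonical extension does not define a facet of $P_d(B_b^N)$.*

*Proof.* Apply Lemma 4.1 with $X=Z$ a single point of slack $b$, with $a=b$, and with $m=n$. It gives the known fact that a member of $R_d(B_b^n)$ that vanishes on all sets of size $b$ has the form $sp$ with $\deg p\le d-1$.

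Let $g\ge0$ define a facet of $P_{d-1}(B_{b-1}^n)$. Then $sg$ is nonnegative and nonzero on $B_b^n$. Its roots are the sets of size $b$ and the roots of $g$ in $B_{b-1}^n$. If $q\in R_d(B_b^n)$ vanishes on them, then $q=sp$, where $p$ vanishes on the roots of $g$. Hence $p$ is a multiple of $g$ on $B_{b-1}^n$, and $q$ is a multiple of $sg$. So $sg\ge0$ defines a facet.

Distinct facets have distinct images, because $s>0$ on $B_{b-1}^n$. Theorem 3.1(iii) identifies the range. □

For $d=2$, we can cover all parameters.

**Theorem 5.1.** *Let $N>n\ge2$ and $b\ge2$. The facets of $CP_b^n$ that do not lift to $CP_b^N$ are:*

(i) *the $2n+1$ facets* (1)–(3), *if $3\le b\le n-2$;*

(ii) *the $n+1$ facets* (1) *and* (3), *if $b=2$ or $b=n-1$;*

(iii) *none, if $b\ge\max\{n,3\}$.*

*Proof.* By Theorem 3.2, we must determine which exceptional inequalities are facet-defining.

(i) The polytope $P_1(B_{b-1}^n)$ has the $2n+1$ facets $x_i\ge0$, $x_i\le1$ and $x(V)\le b-1$. Apply Proposition 5.1.

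(ii) If $b=2$, the polytope is a simplex. A nonnegative function then defines a facet exactly when it is positive at a single vertex. This is true of $sx_i$ and $s(s-1)$. It is false for $s(1-x_i)$, which is positive at $\emptyset$ and at $\{j\}$ for $j\ne i$.

Let $b=n-1\ge3$. The roots of $s(s-1)$ are the complements of the sets of size one or two. The substitution $x_i\mapsto1-x_i$ $(i\in V)$ induces an affine bijection of the $(x,y)$-space, and it carries these roots to $n(n+1)/2$ vertices of the simplex $CP_2^n$. So (3) defines a facet.

A quadratic that vanishes on the roots of $sx_i$ vanishes on all subsets of $V\setminus\{i\}$. It thus equals $x_ig$, with $g$ affine in the other $n-1$ variables. Moreover, $g$ vanishes at the $n-1$ affinely independent points $V\setminus\{i,j\}$, $j\ne i$. This determines $g$ up to a scalar, so (1) defines a facet.

Finally, $s(1-x_i)=\sum_{j\ne i}(1-x_i)(1-x_j)$ is a sum of nonnegative, pairwise nonproportional quadratics. So (2) does not define a facet.

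(iii) Let $g$ be one of $x_i$, $1-x_i$ and $s-1$. Then $g\ge0$ on $B_{b-1}^n$, and

$$sg=(b-n)g+\sum_{j\in V}(1-x_j)g .$$

Every summand is nonnegative on $\{0,1\}^n$, because its first factor vanishes outside $B_{b-1}^n$. If $sg\ge0$ defined a facet, each $(1-x_j)g$ would be zero or a positive multiple of $sg$. In either case, $x_j$ would be constant on the set where $sg>0$. That set would then be a single point. But $b\ge3$, so for $j\ne i$ it contains $\{i\}$ and $\{i,j\}$ if $g=x_i$, and it contains $\emptyset$ and $\{j\}$ otherwise. □

**Corollary 5.1.** *For $3\le n\le b$ and $N\ge n$, every facet-defining inequality for $QP^n$ defines a facet of $CP_b^N$.* □

## 6. Computational complexity

We now add a single item of integer weight $\omega$ to the $n$ nodes of weight one. For $\omega=1$, Theorem 3.2 decides whether a facet lifts. We show that no efficiently testable criterion exists for $\omega\ge2$, unless P = NP.

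Recognizing facets is known to be hard already for the knapsack polytope (Chen and Zhu [2022]). Our question is different, because the input is guaranteed to be a facet. We need the usual argument of sequential lifting in the following form.

**Lemma 6.1.** *Let $b>\omega\ge1$, and let $f\ge0$ define a facet of the $b$-clique polytope on a node set $W$. Add a node $l$ of weight $\omega$. Let $g$ be affine, and suppose that $f+x_lg\ge0$ is valid for the resulting quadratic knapsack polytope with capacity $b$. This inequality is facet-defining if and only if the sets $C\subseteq W$ with $|C|\le b-\omega$ for which $C\cup\{l\}$ is a root affinely span $\mathbb R^W$.*

*Proof.* Let $q$ be a quadratic that vanishes on the roots. Its restriction to $x_l=0$ is a multiple of $f$. After subtracting a multiple of $f+x_lg$, we may assume $q=x_lp$, where $p$ is affine and vanishes on the sets $C$ in question. If these sets span, then $p=0$.

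If they do not span, choose such a $p\ne0$. Since $b-\omega\ge1$, the function $x_lp$ is not zero on the feasible set. It vanishes on the roots, and it is not a multiple of $f+x_lg$ because $f\ne0$. □

**Theorem 6.1.** *Fix an integer $\omega\ge2$. Given $n$, $b$ and an inequality with integer coefficients in binary encoding, it is NP-hard to decide whether its canonical extension defines a facet of $QKP_b^{n+1}(1,\dots,1,\omega)$. This holds even if the inequality is guaranteed to define a facet of $CP_b^n$.*

*Proof.* We reduce from Subset Sum (see Garey and Johnson [1979]). Given nonnegative integers $\alpha_1,\dots,\alpha_K$ and $\beta$, the question is whether some of the $\alpha_i$ add up to $\beta$. We may assume that $K\ge7$, that $\beta$ and all $\alpha_i$ are even, and that $0<\beta\le\sigma:=\sum\alpha_i$. Put $\alpha_{K+1}=\dots=\alpha_{2K}=0$. The question becomes whether exactly $K$ of these $2K$ numbers add up to $\beta$.

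*The construction.* Put

$$L=3\sigma,\qquad T=4KL+\beta,\qquad b=K+1+\omega\ \ge10 .$$

Let $\Gamma$ be the smallest set that contains $2L+\beta$ and all $2L+\alpha_i$, and that contains $\lfloor c/2\rfloor$ and $\lceil c/2\rceil$ whenever it contains $c\ge2$. Then $1,L,2L\in\Gamma$ and $\max\Gamma\le2L+\sigma$. Halving a number $k$ times produces at most two different integers, so $|\Gamma|=O(K\log L)$. Put

$$\Theta=\{L\}\cup(L+\Gamma)\cup\{4L+\alpha_i\mid 1\le i\le2K\}.$$

Every node $j$ receives an integer *value* $v_j$. The set $W$ consists of

- the *main* nodes $i=1,\dots,2K$, of value $4L+\alpha_i$;
- nine *auxiliary* nodes for each value in $\Gamma\cup(-\Gamma)\cup(L+\Gamma)$;
- one *balancing* node $o_\gamma$ of value $4L+\beta-\gamma$ for each $\gamma\in\Theta$.

Let $V=W\cup\{0\}$, where the node $0$ has value $-T$. With $v(x)=\sum_jv_jx_j$, our inequality is

$$f(x)=v(x)\bigl(v(x)-1\bigr)\ge0 .$$

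It is valid because $v(x)$ is an integer, and it can be computed in polynomial time. Its roots are the feasible sets of value $0$ or $1$.

*Step 1: the restriction of $f$ to $W$ defines a facet, and its roots of size at most five linearly span $\mathbb R^W$.*

Order $W$ so that the auxiliary nodes with values in $\pm\Gamma$ come first, by increasing absolute value. We prove both assertions for every initial segment $W'$ with at least 18 nodes.

The first 18 nodes have values $\pm1$, and Proposition 2.2 gives the facet property. The single nodes of value $1$ and the pairs of value $0$ are roots that span the space.

Let $l$ be the node that follows $W'$. Then $-v_l$ is a sum of at most four numbers, each of which is the value of nine nodes of $W'$. Indeed:

- a value $\pm c$ with $c\in\Gamma$, $c\ge2$, splits into its two rounded halves;
- the numbers in $\Theta$, which include the remaining auxiliary values and the main values, are sums of at most two elements of $\Gamma$;
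- a balancing value equals $2L+(2L+\beta)-\gamma$ with $\gamma\in\Theta$.

For every root $C\subseteq W'$ with $|C|\le5$, we can therefore choose $D\subseteq W'\setminus C$ with $|D|\le4$ and $v(D)=-v_l$. Both $D\cup\{l\}$ and $C\cup D\cup\{l\}$ are roots of size at most $10\le b$. Their incidence vectors differ by that of $C$, and these differences span $\mathbb R^{W'}$. Lemma 6.1, with weight one, gives the facet property on $W'\cup\{l\}$. The root $D\cup\{l\}$ has at most five nodes and contains $l$, so the spanning property is preserved too.

*Step 2: $f\ge0$ defines a facet of the $b$-clique polytope on $V$.*

Call $C\subseteq W$ a *solution* if $v(C)\in\{T,T+1\}$. We have $K+2\le b-1$. By Lemma 6.1, it suffices to show that the solutions of size at most $K+2$ affinely span $\mathbb R^W$. Let $\mu+\sum_{j\in W}\lambda_jx_j$ vanish on them.

Consider two sets $S,S'\subseteq W$ of at most two nodes each, with the same value $\gamma\in\Theta$. Suppose that $S\cup S'$ contains no balancing node and at most one main node. Choose a set $A$ of $K-1$ nodes among $K+1,\dots,2K$ that avoids $S\cup S'$. Then $A\cup S\cup\{o_\gamma\}$ and $A\cup S'\cup\{o_\gamma\}$ have value $T$ and size at most $K+2$. Hence

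$$\sum_{j\in S}\lambda_j=\sum_{j\in S'}\lambda_j .\tag{7}$$

Equation (7) shows that auxiliary nodes of equal value have equal coefficients. For a value $L+c$ with $c\in\Gamma$, compare the two single nodes. For a value $c$, add to both a third auxiliary node of value $L$. For a value $-c$, add one of value $L+c$.

Write $\lambda(k)$ for the coefficient of the auxiliary nodes of value $k$. For $c\in\Gamma$ and for each main node $i$, equation (7) gives

$$\begin{aligned}
\lambda(L+c)&=\lambda(L)+\lambda(c),\\
\lambda(L+c)&=\lambda(L+\lfloor c/2\rfloor)+\lambda(\lceil c/2\rceil)\qquad(c\ge2),\\
\lambda(L)&=\lambda(L+c)+\lambda(-c),\\
\lambda_i&=\lambda(2L)+\lambda(2L+\alpha_i).
\end{aligned}$$

The first two lines yield $\lambda(c)=c\lambda(1)$ by induction. It follows that $\lambda_j=v_j\lambda(1)$ for all main and auxiliary nodes.

Take $K-1$ main nodes of value $4L$ and two auxiliary nodes of values $2L$ and $2L+\beta$. They form a solution of value $T$ and size $K+1$. Adding an auxiliary node of value $1$ gives another solution. So $\lambda(1)=0$, and then $\mu=0$.

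Finally, every $\gamma\in\Theta$ is the value of a single main or auxiliary node. As above, $o_\gamma$ is then the only balancing node in some solution of size $K+1$. Its coefficient is therefore zero as well.

*Step 3: the extension defines a facet if and only if the Subset Sum instance is solvable.*

By Lemma 6.1 with $g=0$, the extension defines a facet exactly when the roots of $f$ of size at most $b-\omega=K+1$ affinely span $\mathbb R^V$. The empty set and the small roots of Step 1 affinely span the hyperplane $x_0=0$. So the condition holds exactly when some root of size at most $K+1$ contains the node $0$. Equivalently, there is a solution with at most $K$ nodes.

Every node of $W$ other than a main node has value at most $3L+\sigma<4L$. A set of at most $K$ nodes of $W$, of which at most $K-1$ are main, thus has value at most

$$4(K-1)L+\sigma+(3L+\sigma)<4KL<T .$$

Hence a solution with at most $K$ nodes consists of $K$ main nodes. Such a set is a solution exactly when its numbers $\alpha_i$ add up to $\beta$ or $\beta+1$. Parity excludes the second case. □

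## References

[1] R. Chen and H. Zhu [2022]: *The complexity of recognizing facets for the knapsack polytope.* arXiv:2211.03311.

[2] A. Del Pia and A. Khajavirad [2017]: *A polyhedral study of binary polynomial programs.* Mathematics of Operations Research 42, 389–410.

[3] M. Deza, K. Fukuda, and M. Laurent [1993]: *The inequicut cone.* Discrete Mathematics 119, 21–48.

[4] M. Deza and M. Laurent [1997]: *Geometry of Cuts and Metrics.* Springer, Berlin.

[5] F. Djeumou Fomeni [2015]: *A new family of facet defining inequalities for the maximum edge-weighted clique problem.* Les Cahiers du GERAD G-2015-71.

[6] A. Faye and O. Boyer [2003]: *Construction de facettes pour le polytope du sac-à-dos quadratique en 0-1.* RAIRO Operations Research 37, 249–271.

[7] Y. Filmus and E. Mossel [2019]: *Harmonicity and invariance on slices of the Boolean cube.* Probability Theory and Related Fields 175, 721–782.

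[8] M.R. Garey and D.S. Johnson [1979]: *Computers and Intractability.* Freeman, San Francisco.

[9] M. Hunting, U. Faigle, and W. Kern [1998]: *A Lagrangian relaxation approach to the edge-weighted clique problem.* Preprint, University of Twente. Published in European Journal of Operational Research 131 (2001), 119–131. Statement numbers refer to the preprint.

[10] E.L. Johnson, A. Mehrotra, and G.L. Nemhauser [1993]: *Min-cut clustering.* Mathematical Programming 62, 133–151.

[11] E.M. Macambira and C.C. de Souza [2000]: *The edge-weighted clique problem: valid inequalities, facets and polyhedral computations.* European Journal of Operational Research 123, 346–371.

[12] A. Mehrotra [1997]: *Cardinality constrained Boolean quadratic polytope.* Discrete Applied Mathematics 79, 137–154.

[13] M. Padberg [1989]: *The Boolean quadric polytope: some characteristics, facets and relatives.* Mathematical Programming 45, 139–172.

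[14] K. Park, K. Lee, and S. Park [1996]: *An extended formulation approach to the edge-weighted maximal clique problem.* European Journal of Operational Research 95, 671–682.

[15] S. Pironio [2005]: *Lifting Bell inequalities.* Journal of Mathematical Physics 46, 062112.

[16] D.J. Rader [1997]: *Lifting results for the quadratic 0-1 knapsack polytope.* RUTCOR Research Report, Rutgers University.

[17] H.D. Sherali and W.P. Adams [1990]: *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems.* SIAM Journal on Discrete Mathematics 3, 411–430.

[18] M.M. Sørensen [2004]: *New facets and a branch-and-cut algorithm for the weighted clique problem.* European Journal of Operational Research 154, 57–70.

[19] M.K. Srinivasan [2011]: *Symmetric chains, Gelfand-Tsetlin chains, and the Terwilliger algebra of the binary Hamming scheme.* Journal of Algebraic Combinatorics 34, 301–322. arXiv:1001.0280.
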